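\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\bgamma}{{\boldsymbol\gamma}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\mE}{{\cal E}}
\newcommand{\mF}{{\cal F}}
\newcommand{\mS}{{\cal S}}

\begin{document}

\title{The Critical Spike Width in Sparse Deep Learning:\\ Sharp Bounds and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse deep neural network (DNN) can be learned by maximizing the posterior under a mixture Gaussian prior and deleting the weights assigned to the narrow component, the spike. However, the theory of Sun, Song and Liang for this method requires a spike that is exponentially narrow in the depth. We prove that such a requirement is unavoidable and determine how far it can be relaxed. For ReLU and tanh networks with $H$ layers, $n$ observations, $p\ge n^3$ uniform inputs and slab width $\sigma_1$, the posterior mode has a discontinuous transition at an explicit spike width $\sigma_c\asymp\sqrt{H/p}\,(\sigma_1\sqrt{n/H})^{1-H}$. Below $\sigma_c$, pruning is harmless. For a spike width $\sigma_0$ above $\sigma_c$, the mode uses large weights to amplify the spike, and the pruned network performs as if the sample size were of order $(n/H)(\sigma_c/\sigma_0)^{2/H}$. Our upper and lower bounds on its worst-case error match up to constants. We also show that the posterior distribution has a different threshold for pruning. Between the two thresholds, the posterior inclusion probabilities can select almost all relevant variables while their Laplace approximation at the mode selects almost none.
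\end{abstract}

\section{Introduction}

Pruning is a standard way of turning an over-parameterized deep neural network (DNN) into a small and interpretable one. \citet{SSL} gave it a Bayesian basis. Each weight receives the prior $\lambda N(0,\sigma_1^2)+(1-\lambda)N(0,\sigma_0^2)$, whose components are called the slab and the spike. A dense network is trained by maximizing the posterior, and the weights that are more likely to have come from the spike are deleted. For $H$ layers, $K$ parameters and $n$ observations, their Theorem 2.1, on which their selection and generalization results rest, assumes
\begin{equation}\label{theirs}
\sigma_0\lesssim \frac{1}{\sqrt n\,K\,(n^{3/2}\sigma_1/H)^{H}}.
\end{equation}
The purpose of a continuous spike is to permit gradient-based training, and a spike this narrow makes the objective extremely ill-conditioned. Their experiments use much wider ones. We therefore ask (i) how wide the spike can be, and (ii) what the method returns when it is wider than that.

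Earlier work gives sufficient conditions. In linear regression, a polynomially small spike yields consistent selection \citep{NH}, and thresholding of the posterior mode is the basis of the method of \citet{RG}. For DNNs, on the Bayesian side, \citet{PR} use a point mass as the spike. \citet{SXL} retain (\ref{theirs}) and develop annealing algorithms aimed at the global optimum. \citet{CE} and \citet{ACE} obtain contraction rates under continuous priors with small deterministic scales, but these results concern posterior distributions of unpruned networks. On the frequentist side, the closest work is that of \citet{OK}, who prove oracle inequalities for the clipped $L_1$ penalty. At depth $O(\log n)$, they take a clipping threshold below $\exp(-C\log^2n)$, which plays the role of (\ref{theirs}). We know of no earlier necessary condition on $\sigma_0$ in terms of the depth, and of no error bound for the pruned mode when (\ref{theirs}) fails.

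This paper answers both questions for normal regression with many inputs. The critical width is
\begin{equation}\label{crit}
\sigma_c=\frac{(H-1)^{H-1}}{(H-2)^{(H-2)/2}}\cdot\frac{\sqrt{3/p}}{(\sqrt n\,\sigma_1)^{H-1}},
\end{equation}
where $1/3$ is the variance of an input. Thus the factor $n^{3/2}/H$ per layer in (\ref{theirs}) can be reduced to $\sqrt{n/H}$, and no further. Let $\Lambda$ be the price of one connection in log-prior density. Over networks with $r$ connections, the worst-case squared Hellinger error of the pruned mode has the exact order
\[
\min\Big\{1,\frac{r\Lambda}{n_*}\Big\},\qquad
n_*=n\ \text{ if }\sigma_0<\sigma_c,\qquad
n_*\asymp\frac nH\Big(\frac{\sigma_c}{\sigma_0}\Big)^{2/H}\ \text{ if }\sigma_0>\sigma_c .
\]
The reason is that a chain of $H-1$ slab weights can amplify a vector of spike weights until it fits the residuals. The price of this chain depends only weakly on the size of the residuals, so the mode gains little from adding a true connection. We show that, up to a small error, no other use of the spike is cheaper. We then locate the corresponding threshold for the posterior distribution, and give examples under general designs in which the mode selects no variable at all.

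Several ingredients are known. Weight decay along $H$ layers acts as a penalty of power $2/H$; see \citet{NTS} for $H=2$ and \citet{ZW} for parallel deep networks. Many irrelevant features can absorb residuals at a ridge-type cost \citep{KLS,BLLT}, and profiling out a dense component changes the loss seen by a sparse one \citep{CHL}. Our stochastic bounds follow \citet{BC} and \citet{GGV}, and our lower bound for the posterior compares prior masses as in \citet{C08}. What is new is the two-sided reduction for fully connected networks, and the thresholds and rates that follow from it.

Section 2 presents the theory, and Section 3 gives its consequences for computation. Section 4 contains examples, and Section 5 discusses the scope of the results. All proofs are in the supplementary material.

\section{The Critical Spike Width: Theory}

\subsection{The Pruned Posterior Mode}

Let $D_n=(\bx_i,y_i)_{i\le n}$ be the data, and let $X$ be the $n\times p$ design matrix. A DNN with $H$ layers of weights and hidden widths $L_1,\dots,L_{H-1}$ computes
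\[
\mu_\bbeta(\bx)=\bw^H\psi\big[\cdots\psi[\bw^1\bx+\bb^1]\cdots\big]+\bb^H .
\]
The vector $\bbeta\in\mathbb R^K$ collects the weights and biases, both of which are called connections. Under the prior $\pi$, the pairs $(\gamma_j,\beta_j)$ are independent, with $\gamma_j\sim{\rm Bernoulli}(\lambda)$ and $\beta_j\mid\gamma_j\sim N(0,\sigma_{\gamma_j}^2)$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_n^2=\|\cdot\|^2/n$ on $\mathbb R^n$. Inside $\|\cdot\|_n$, a function stands for its values at the design points. For normal regression with unit variance, the negative log-posterior of $\bbeta$ is, up to a constant,
\[
J(\bbeta)=\frac n2\|\by-\mu_\bbeta\|_n^2+\sum_{j=1}^K\rho(\beta_j),
\]
where
\[
\rho(t)=-\log\big\{e^{-t^2/(2\sigma_0^2)}+e^{-\Lambda-t^2/(2\sigma_1^2)}\big\},\qquad
\Lambda=\log\frac{(1-\lambda)\sigma_1}{\lambda\sigma_0}.
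\]
The probability $\pi(\gamma_j=1\mid\beta_j)$ exceeds $1/2$ exactly when $|\beta_j|>T$, where $T^2=2\Lambda\sigma_0^2\sigma_1^2/(\sigma_1^2-\sigma_0^2)$. To {\it prune} $\bbeta$ is to set all other entries to zero. Let $\hat\bbeta$ be any global minimizer of $J$, which exists because $J$ is continuous and coercive, and let $\hat\btheta$ be its pruned version. This is the output of steps (ii) and (iii) of Algorithm 1 of \citet{SSL} under exact optimization. As in that paper, a variable is {\it selected} if a path of retained weights joins it to the output.

The error of a function $f$ as an estimate of the regression function $\mu^*$ is
\[
\ell(f)=1-E_\bx\exp\{-[f(\bx)-\mu^*(\bx)]^2/8\},
\]
which is half the squared Hellinger distance between the two data distributions. Let $\mF(r,\varpi)$ be the class of functions $\mu^*$ for which some $\btheta^*$ satisfies
\[
\|\btheta^*\|_0\le r,\quad \|\btheta^*\|_\infty\le\sigma_1\sqrt\Lambda,\quad
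\|\mu_{\btheta^*}-\mu^*\|_\infty\le1,\quad E_\bx(\mu_{\btheta^*}-\mu^*)^2\le\varpi^2 .
\]
The architecture, the prior and $\mu^*$ may all depend on $n$. Put $\mE=\log K+H\log(n\sigma_1)$. Our standing assumptions are as follows.
\begin{enumerate}
\item[A.1] The $\bx_i$ are i.i.d.\ uniform on $[-1,1]^p$, and $y_i=\mu^*(\bx_i)+\varepsilon_i$ with i.i.d.\ $N(0,1)$ errors independent of the inputs. The activation $\psi$ is ReLU or tanh, and $H\ge3$.
\item[A.2] $\sigma_0\le n^{-1/2}$, $\sigma_1\ge1$, and $\log(1/\lambda)\ge A\mE$ for a sufficiently large absolute constant $A$.
\item[A.3] Every hidden layer has more than $r$ units, and $(r+H)\Lambda=o(n)$.
\end{enumerate}
For polynomially bounded $\sigma_1$, the requirement on $\lambda$ follows from that of \citet{SSL} when their exponent $\tau$ is large. Assumption A.3 allows $\log p$ to grow like a power of $n$.

\subsection{The Loss Induced by the Spike}

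Define
\begin{equation}\label{Ndef}
N=\Big(\frac{3n}{p\,\sigma_0^2\,\sigma_1^{2H-2}}\Big)^{1/H},\qquad
\Phi(v,d)=\frac n2(\sqrt v-d)^2+\frac{HN}2d^{2/H},\qquad
\phi(v)=\min_{d\ge0}\Phi(v,d).
\end{equation}
Here $HN/2$ is the price of amplifying the spike until it fits residuals of unit size. It decreases as the spike widens. We add an assumption on the dimension.
\begin{enumerate}
\item[A.4] $p\ge n^3$.
\end{enumerate}

\begin{theorem}\label{reduction}
Under A.1--A.4, both statements below hold with probability tending to one.
\begin{itemize}
\item[(i)] If $J(\bbeta)\le n$ and $\btheta$ is the pruned version of $\bbeta$, then $\|\btheta\|^2\le3n\sigma_1^2$ and
\[
J(\bbeta)\ge\Phi\big(\|\by-\mu_\btheta\|_n^2,\ \|\mu_\bbeta-\mu_\btheta\|_n\big)+\tfrac14\Lambda\|\btheta\|_0-H\Lambda .
\]
\item[(ii)] If $\|\btheta\|_0\le r$ and $\max_i|y_i-\mu_\btheta(\bx_i)|\le2\sqrt{\log n}$, then
\[
\min J\le\phi(\|\by-\mu_\btheta\|_n^2)+\Lambda\|\btheta\|_0+\|\btheta\|^2/\sigma_1^2+2H\Lambda .
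\]
\end{itemize}
\end{theorem}

Thus $\hat\btheta$ behaves as an $L_0$-penalized estimator in which a mean squared residual $v$ costs $\phi(v)$ rather than $nv/2$. The two bounds involve exactly the same $\phi$. This is essential, since the competing networks have values of $v$ that differ only by $o(1)$.

\subsection{Exact Rate of the Pruned Mode}

Let
\[
u_H=\frac{H-2}{H-1},\qquad c_H=\frac{u_H^{1-2/H}}{H-1},\qquad
n_*=\begin{cases}n,&\sigma_0<\sigma_c,\\ N,&\sigma_0>\sigma_c.\end{cases}
\]
By (\ref{crit}) and (\ref{Ndef}), $N=c_Hn(\sigma_c/\sigma_0)^{2/H}$. Also $1\le Hc_H\le2$. We exclude a small neighborhood of the critical point.
\begin{enumerate}
\item[A.5] $|N/(c_Hn)-1|\ge\delta$ for a fixed $\delta\in(0,1)$.
\end{enumerate}
Our lower bounds use single-index functions. For $0<\omega\le1$ and $s=r-H-2$, let
\begin{equation}\label{hard}
\mu^*_\omega(\bx)=\omega\, g\Big(\frac{x_1+\dots+x_s}{\sqrt s}\Big),\qquad
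g(z)=\begin{cases}\max\{-1,\min(z,1)\}&\text{for ReLU},\\[2pt]
\frac12\sqrt H\,\tanh^{\circ(H-1)}(z/\sqrt H)&\text{for tanh},\end{cases}
\end{equation}
where the superscript denotes iteration. Lemma \ref{omit} shows that $\mu_\omega^*\in\mF(r,0)$.

\begin{theorem}\label{main}
Suppose A.1--A.5 hold.
\begin{itemize}
\item[(i)] (Upper bound) If $\mu^*\in\mF(r,\varpi)$ and $\varpi^2\le\delta/8$, then with probability tending to one,
\begin{equation}\label{oracle}
\frac{\delta}{12}\,n_*\,\ell(\mu_{\hat\btheta})+\frac\Lambda8\|\hat\btheta\|_0\le4n_*\varpi^2+(2r+4H)\Lambda .
\end{equation}
\item[(ii)] (Lower bound) Let $r\ge200H$ and $\mu^*=\mu_\omega^*$ with $\omega^2=\min\{\delta/8,\ s\Lambda/(128n_*)\}$. With probability tending to one, at least half of the $s$ relevant variables are not selected, and every function $f$ of the selected variables satisfies
\[
\ell(f)\ge c\,\delta\min\{1,\ r\Lambda/n_*\},
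\]
where $c>0$ is an absolute constant.
\item[(iii)] (Transition) If $\mu^*\in\mF(r,\varpi)$ and $\varpi\to0$, then
\[
\|\mu_{\hat\bbeta}-\mu_{\hat\btheta}\|_n=o_P(1)\ \text{ if }\sigma_0<\sigma_c,\qquad
\|\mu_{\hat\bbeta}-\mu_{\hat\btheta}\|_n\ge\frac{H-2}{H-1}-o_P(1)\ \text{ if }\sigma_0>\sigma_c .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $r\ge200H$, the worst-case error over $\mF(r,0)$ is of order $\min\{1,r\Lambda/n_*\}$, with constants depending only on $\delta$. The pruned mode is therefore uniformly consistent if and only if $r\Lambda=o(n_*)$. Part (iii) shows that the constant in (\ref{crit}) is exact for each fixed depth.
\end{remark}

\begin{remark}
Suppose $\sigma_0<\sigma_c$, $\Lambda\asymp\mE$, and $p$ and $\sigma_1$ are polynomial in $n$. For $r\ge H$, (\ref{oracle}) then gives the rate that \citet{SSL} obtain for the posterior. Here it holds for the pruned mode itself, without their identifiability and Hessian conditions or their restriction $r^4=o(n)$. The permitted spike is wider than in (\ref{theirs}) by a factor of more than $(n/\sqrt H)^H$.
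\end{remark}

\begin{remark}
If $HN=o(n)$ in the setting of (i), then Theorem \ref{reduction}(ii) and the bound $\phi(v)\le HNv^{1/H}/2$ give $\min J=o_P(n)$. The training error of the unpruned mode then tends to zero, although the noise has unit variance.
\end{remark}

\subsection{Posterior Inclusion Probabilities and Their Laplace Approximation}

For a posterior draw $(\bbeta,\bgamma)$, the pruned network is $\bbeta\circ\bgamma$, the entrywise product. Let $q_j$ be the posterior probability that $\bgamma$ contains a path from $x_j$ to the output. For the mode, the price $HN$ was compared with $n$. For the posterior, it must be compared with $r\Lambda$, the price of the true network.

\begin{theorem}\label{posterior}
Suppose A.1--A.3 hold with $r\ge1$.
\begin{itemize}
\item[(i)] If $\mu^*\in\mF(r,0)$ and $HN\ge40\,r\Lambda\,(nK)^{6/H}$, then
$\pi\{\ell(\mu_{\bbeta\circ\bgamma})>5r\Lambda/n\mid D_n\}\stackrel p\to0$.
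\item[(ii)] Let $\psi$ be ReLU, $H\to\infty$, $r/H\to\infty$, $p=s$, $\sigma_0\le(nK)^{-3}$ and $\mu^*=\mu_1^*$. If $HNn^{1/(H-1)}=o(r\Lambda)$, then the posterior is consistent,
\[
\pi\{\ell(\mu_\bbeta)>\sqrt{r\Lambda/n}\mid D_n\}\stackrel p\to0,
\]
but $s^{-1}\sum_{j\le s}q_j\stackrel p\to0$ and $\pi\{\ell(\mu_{\bbeta\circ\bgamma})\ge c\mid D_n\}\stackrel p\to1$ for an absolute constant $c>0$.
\end{itemize}
\end{theorem}

When $H\gtrsim\log(nK)$, the condition in (i) is $HN\ge Cr\Lambda$, and (ii) shows that its order cannot be lowered in general. In (ii), the posterior learns the regression function but stores it in the spike. Posterior consistency alone therefore does not justify pruning.

The Laplace approximation of \citet{SSL} replaces the posterior inclusion probability of connection $j$ by $\pi(\gamma_j=1\mid\hat\beta_j)$, which leads to the structure of $\hat\btheta$. Between the two thresholds, this approximation fails although the posterior succeeds.

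\begin{theorem}\label{laplace}
Suppose A.1--A.4 hold, $r/H\to\infty$, and $40\,r\Lambda\,(nK)^{6/H}\le HN=o(n)$. Let $\mu^*=\mu_\omega^*$ with $\omega^2=r\Lambda/\sqrt{nHN}$. Then $s^{-1}\sum_{j\le s}q_j\stackrel p\to1$, while $\hat\btheta$ selects only $o_P(s)$ variables.
\end{theorem}

If $K$ is polynomial in $n$ and $r\Lambda\le n^{1-\epsilon}$ for some $\epsilon>0$, this range of $N$ is nonempty at every sufficiently large fixed depth.

\section{The Critical Spike Width: Computation}

Algorithm 1 of \citet{SSL} refits the retained weights and compares several runs by their Bayesian evidence. Refitting cannot remove the lower bound of Theorem \ref{main}(ii), which covers all functions of the selected variables. Nor is exact optimization needed for the bound. If $J(\hat\bbeta)\le\min J+H\Lambda$, the proof gives (\ref{oracle}) with $5H$ in place of $4H$, and part (ii) is unchanged. These statements hold simultaneously for all such $\hat\bbeta$. Above the critical width, a run can therefore escape the lower bound only if it does not optimize the posterior well.

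The results also bear on tuning. By Lemma \ref{slope}, the slope of $\phi$ near $v=1$ is of order $n_*$. Relative to ordinary least squares, the price of a connection is thus of order $\Lambda n/n_*$. Below $\sigma_c$, widening the spike lowers this price slightly, through $\Lambda$. Above $\sigma_c$, the price carries the additional factor $H(\sigma_0/\sigma_c)^{2/H}$. The value $\sigma_c$ does not involve $r$ or $\mu^*$, so it can be computed before training.

\section{Examples}

\subsection{A Spike Calibrated for Linear Regression}

Take $\sigma_1=1$ and $\sigma_0^2=1/(np)$. In a linear model, all spike coefficients together would then contribute a prior variance of order $1/n$. In a DNN of fixed depth $H\ge3$ satisfying A.1--A.4, this spike is above the critical width, and
\[
n_*=(3n^2)^{1/H}.
\]
Suppose that $1/\lambda$ is polynomial in $n$, so that $\Lambda\asymp\log n$. Then the pruned mode learns all networks in $\mF(r,0)$ if and only if $r=o(n^{2/H}/\log n)$. At depth ten, the ceiling of order $n/\log n$ connections discussed by \citet{SSL} becomes $n^{1/5}/\log n$.

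\subsection{General Designs}

The need for an exponentially narrow spike does not come from A.4 or from independence of the inputs. The next result is deterministic and does not use A.1--A.5. Its second part applies even when $p=1$.

\begin{theorem}\label{empty}
Let $H\ge3$, $n\ge2$, $\bx_i\in[-1,1]^p$ and $|y_i|\le M$, where $M\ge1$. Let $\sigma_0<1\le\sigma_1$ and $\Lambda\ge\max\{\log K,\ 9H+2M^2\}$. Suppose that either
\begin{itemize}
\item[(a)] $\psi$ is tanh, the eigenvalues of $XX^\top$ are at least $\kappa_0>0$, and $\sigma_0\ge\sqrt{n/\kappa_0}\,(2\sigma_1)^{2-H}$; or
\item[(b)] $\psi$ is ReLU, $L_1\ge n$, the first coordinates of the $\bx_i$ are at least $\Delta>0$ apart, and $\sigma_0^2\ge6Mn\Delta^{-1}(4\sigma_1)^{2-H}$.
\end{itemize}
Then $\hat\btheta$ selects no variable, and $\mu_{\hat\btheta}$ is constant.
\end{theorem}

Under A.1 with bounded $\mu^*$, we can take $M=2\sqrt{\log n}$ and $\Delta=n^{-3}$ with probability tending to one. Consider ReLU networks with $L_1\ge n$ and $H/\log n\to\infty$. Under A.2, every polynomially small spike then leads to a constant pruned network, whatever the bounded regression function.

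\section{Discussion}

The exponential dependence on depth in (\ref{theirs}) reflects a property of the mixture Gaussian prior: the gain of a chain of weights is multiplicative, while its price is additive. For the high-dimensional model A.1--A.4, we have found the critical spike width and the worst-case error on both sides of it.

The negative results concern spikes wider than (\ref{theirs}), so they limit possible extensions of the theorems of \citet{SSL} and do not contradict them. They apply to global and nearly global modes, and make no claim about the local optimum that stochastic gradient descent reaches. For $p<n^3$, Theorem \ref{empty} proves that exponential narrowness is needed under its stated conditions, but does not identify the critical width. The two bounds for the posterior are separated by a factor $(nK)^{O(1/H)}$, and the lower one uses growing depth and no irrelevant inputs. The exact posterior threshold at fixed depth, and the extension to logistic regression, remain open.

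\newpage
\section*{Supplementary Material}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

Section S1 treats the pruned mode, Section S2 the posterior, and Section S3 general designs. Section S4 proves three auxiliary facts and does not depend on the other sections.

The letters $C$ and $c$ denote positive absolute constants that do not depend on $A$ and may change between occurrences. Except in Section S3, $n$ is sufficiently large. We write $\Lambda_0=\log(1/\lambda)$ and $v_0=n^{-1}\sum_i\varepsilon_i^2$, so that $v_0\stackrel p\to1$. By A.2, $\Lambda\ge\Lambda_0\ge A\mE$.

\section{Proofs on the Pruned Mode}

\subsection{Proof of Theorem \ref{reduction}}

We use Theorem 4.6.1 of \citet{V}. It states that if a $p\times n$ matrix has independent, centered, isotropic rows with bounded sub-Gaussian norm, then its singular values lie within $C(\sqrt n+t)$ of $\sqrt p$ with probability at least $1-2e^{-t^2}$. Apply it to $\sqrt3X^\top$ with $t=\sqrt n$. By A.4, with probability tending to one,
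\begin{equation}\label{gram}
\text{all eigenvalues of }XX^\top\text{ lie in }[(1-C/n)p/3,\ (1+C/n)p/3].
\end{equation}
The rest of the proof is deterministic on this event.

\medskip\noindent{\it Part (i), bounding the penalty.}
Let $\Gamma=\{j:|\beta_j|>\sigma_0\sqrt\Lambda\}$. Since $2\Lambda\sigma_0^2\le T^2\le4\Lambda\sigma_0^2$, this set contains the support of $\btheta$. For $j\in\Gamma$,
\[
\rho(\beta_j)\ge\frac{\beta_j^2}{2\sigma_1^2}+\frac\Lambda2\Big(1-\frac1n\Big)-\log2\ge\frac{\beta_j^2}{2\sigma_1^2}+\frac\Lambda3 .
\]
For $j\notin\Gamma$, we have $\rho(\beta_j)\ge\beta_j^2/(2\sigma_0^2)-e^{-\Lambda/2}$. Put $a=\|\bbeta_{\Gamma^c}\|^2/\sigma_0^2$ and $b=\|\bbeta_\Gamma\|^2/\sigma_1^2$. As $Ke^{-\Lambda/2}\le1$,
\begin{equation}\label{pen}
\sum_j\rho(\beta_j)\ge\frac{a+b}2+\frac\Lambda3|\Gamma|-1 .
\end{equation}
Hence $J(\bbeta)\le n$ implies $a+b\le3n$ and $\Lambda|\Gamma|\le4n$. In particular, $\|\btheta\|^2\le3n\sigma_1^2$.

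\medskip\noindent{\it Part (i), bounding the effect of pruning.}
Let $d=\|\mu_\bbeta-\mu_\btheta\|_n$, and let $G=G(\|\bbeta\|^2)$ be as in Lemma \ref{lip}. Obtain $\bbeta'$ from $\bbeta$ by setting to zero the entries of $\bw^1$ outside $\Gamma$. Lemma \ref{lip}(a) and (\ref{gram}) give
\[
\|\mu_\bbeta-\mu_{\bbeta'}\|_n\le G\sigma_0\sqrt{ap/(3n)}\,(1+C/n).
\]
The networks $\bbeta'$ and $\btheta$ together use at most $|\Gamma|$ inputs, and
$\|\bbeta'-\btheta\|^2\le\sigma_0^2a+|\Gamma|T^2\le Cn\sigma_0^2$.
Put $D=|\Gamma|+2H^{3/2}$, so that $\sqrt H(\sqrt{|\Gamma|}+H)\le D\le Cn$. Lemma \ref{lip}(b) gives $\|\mu_{\bbeta'}-\mu_\btheta\|_\infty\le CDG\sigma_0\sqrt n$. Adding the two bounds and using $p\ge n^3$,
\[
d^2\le G^2\,\frac{p\sigma_0^2}{3n}\Big(\sqrt a+\frac{CD}{\sqrt n}\Big)^2\le G^2\,\frac{p\sigma_0^2}{3n}\,(a+CD).
\]
Since $\|\bbeta\|^2\le\sigma_1^2b+3$, we have $G^2\le\{\sigma_1^2(b+H+2)/(H-1)\}^{H-1}$. The inequality of arithmetic and geometric means now yields
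\[
d^2\le N^{-H}(a+CD)\Big(\frac{b+H+2}{H-1}\Big)^{H-1}\le\Big(\frac{a+b+CD}{HN}\Big)^H .
\]
Thus $a+b\ge HNd^{2/H}-CD$. Also $\|\by-\mu_\bbeta\|_n\ge\big|\,\|\by-\mu_\btheta\|_n-d\,\big|$. Together with (\ref{pen}), this gives
\[
J(\bbeta)\ge\Phi(\|\by-\mu_\btheta\|_n^2,d)+\Lambda|\Gamma|/3-C(|\Gamma|+H^{3/2}).
\]
Part (i) follows because $\Lambda\ge H\log n$.

\medskip\noindent{\it Part (ii), constructing the chain.}
Put $M=2\sqrt{\log n}$ and $v=\|\by-\mu_\btheta\|_n^2$. Let $d\in[0,\sqrt v]$ minimize $\Phi(v,\cdot)$, and define
\[
\zeta_i=\frac d{\sqrt v}\{y_i-\mu_\btheta(\bx_i)\},\qquad \nu=Nd^{2/H},\qquad t=\sigma_1\sqrt{\nu+4M^2},
\]
with $\zeta_i=0$ if $v=0$. Then $|\zeta_i|\le M$ and $\sum_i\zeta_i^2=nd^2$. Comparison with $d=0$ shows that $\nu\le nM^2$.

By A.3, each hidden layer has a unit that no connection of $\btheta$ touches. Join these units to one another and to the output by $H-1$ weights equal to $t$. We shall choose the input weights $\bw$ of the first unit so that $\bw^\top\bx_i=z_i$, where the $z_i$ make the output increase by $\zeta_i$.

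For ReLU, take $z_i=\zeta_it^{1-H}$, give the first unit the bias $Mt^{1-H}$, and subtract $M$ from the output bias. All pre-activations along the chain are then nonnegative at the design points.

For tanh, obtain $z_i$ from $\zeta_i$ by $H-1$ applications of $z\mapsto{\rm artanh}(z/t)$. We have $|{\rm artanh}\,z|\le|z|e^{z^2}$ for $|z|\le1/2$, and $t\ge2M\ge4$. Each application therefore at least halves the absolute value, and
$|z_i|\le|\zeta_i|t^{1-H}\exp\{\sum_{k\ge0}4^{-k}M^2/t^2\}$.

In both cases $\|\bz\|^2\le nd^2t^{2-2H}e^{3M^2/t^2}$. Take $\bw=X^\top(XX^\top)^{-1}\bz$. By (\ref{gram}),
\[
\frac{\|\bw\|^2}{\sigma_0^2}\le\Big(1+\frac Cn\Big)\frac{\nu^H}{(\nu+4M^2)^{H-1}}\exp\Big(\frac{3M^2}{\nu+4M^2}\Big)\le\nu+CM^2 .
\]

\medskip\noindent{\it Part (ii), evaluating $J$.}
The new network has mean squared residual $(\sqrt v-d)^2$. Use $\rho(z)\le z^2/(2\sigma_0^2)$ for the entries of $\bw$ and the zero entries. Use $\rho(z)\le\Lambda+z^2/(2\sigma_1^2)$ for the other entries, of which there are at most $\|\btheta\|_0+H+1$. This gives
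\[
J\le\frac n2(\sqrt v-d)^2+\frac{H\nu}2+\Lambda(\|\btheta\|_0+H+1)+\frac{\|\btheta\|^2}{\sigma_1^2}+CHM^2 .
\]
The first two terms sum to $\phi(v)$, and $CHM^2\le\Lambda$ for large $A$. \qed

\subsection{Properties of the Induced Loss}

On $[0,1]$, the function $u^{1-2/H}(2-u)$ attains its maximum $Hc_H$ at $u_H$. Hence, for $\kappa>0$,
\begin{equation}\label{F}
F_\kappa(u):=(1-u)^2+H\kappa u^{2/H}\ \ge\ 1-(1-\kappa/c_H)\,u(2-u),\qquad0\le u\le1,
\end{equation}
with equality at $u=0$ and $u=u_H$.

\begin{lemma}\label{slope}
The function $\phi$ is nondecreasing and $(n/2)$-Lipschitz. Under A.5, $n_*/3\le\phi'\le2n_*$ almost everywhere on $I=[1-\delta/2,1+\delta/2]$.
\end{lemma}

\begin{proof}
Substituting $d=u\sqrt v$ gives
\[
2\phi(v)=\min_{0\le u\le1}\{nv(1-u)^2+HNv^{1/H}u^{2/H}\}=nv\min_uF_\kappa(u),\qquad\kappa=Nv^{1/H-1}/n .
\]
So $\phi$ is nondecreasing and concave, with $0\le\phi(v)\le nv/2$. This proves the first claim.

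Let $v\in I$. If $\sigma_0<\sigma_c$, then $\kappa\ge c_H$, and (\ref{F}) gives $\phi(v)=nv/2$. If $\sigma_0>\sigma_c$, then $\kappa<c_H$, and (\ref{F}) shows that any minimizer satisfies $u\ge u_H\ge1/2$. It is interior because $F_\kappa'(1)>0$, so $1-u=\kappa u^{2/H-1}$. Where $\phi$ is differentiable, its derivative equals that of the function of $v$ attaining the minimum. Therefore
\[
2\phi'(v)=n(1-u)^2+n\kappa u^{2/H}=n(1-u)=Nv^{1/H-1}u^{2/H-1}\in[2N/3,\,4N].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\noindent{\it Part (i).}
Let $\btheta^*$ be as in the definition of $\mF(r,\varpi)$. The variable $\|\by-\mu_{\btheta^*}\|_n^2-v_0$ has mean at most $\varpi^2$ and variance at most $5\varpi^2/n$. By Chebyshev's inequality, it exceeds $2\varpi^2+\Lambda/n$ with probability at most $5/(4\Lambda)\to0$. With probability tending to one, we also have $|v_0-1|\le\delta/8$ and $\max_i|y_i-\mu_{\btheta^*}(\bx_i)|\le2\sqrt{\log n}$. Theorem \ref{reduction}(ii) then gives
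\begin{equation}\label{up}
J(\hat\bbeta)\le\phi(v_0+2\varpi^2+\Lambda/n)+2(r+H)\Lambda\le n .
\end{equation}
Write $k=\|\hat\btheta\|_0$, $\hat v=\|\by-\mu_{\hat\btheta}\|_n^2$ and $\hat\ell=\ell(\mu_{\hat\btheta})$. Theorem \ref{reduction}(i) applies to $\hat\bbeta$, so Lemma \ref{dev} applies to $\hat\btheta$ and yields
\begin{equation}\label{vhat}
\hat v\ge v_0+4\hat\ell-(k+1)\Lambda/(4n).
\end{equation}
By Theorem \ref{reduction}(i) and the first claim of Lemma \ref{slope},
\begin{equation}\label{low}
J(\hat\bbeta)\ge\phi(v_0+4\hat\ell)-(k+1)\Lambda/8+k\Lambda/4-H\Lambda .
\end{equation}
Since $\hat\ell\le1$ and $n_*\le n$, the second claim of Lemma \ref{slope} gives
\begin{align*}
\phi(v_0+4\hat\ell)-\phi(v_0)&\ge\tfrac13n_*\min(4\hat\ell,\delta/4)\ge\delta n_*\hat\ell/12,\\
\phi(v_0+2\varpi^2+\Lambda/n)-\phi(v_0)&\le4n_*\varpi^2+2\Lambda .
\end{align*}
Comparing (\ref{up}) with (\ref{low}) and using $H\ge3$ proves (\ref{oracle}).

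\medskip\noindent{\it Part (ii).}
Since $|\mu_\omega^*|\le\omega$, the zero network shows that $\mu_\omega^*\in\mF(0,\omega)$. Part (i), applied to this class, gives
\begin{equation}\label{size}
\|\hat\btheta\|_0\le32n_*\omega^2/\Lambda+32H .
\end{equation}
The right side is at most $s/4+32H\le s/2$. At most $s/2$ variables are therefore selected. By Lemma \ref{omit}, every function of them has error at least $c\omega^2$, which proves the claim.

\medskip\noindent{\it Part (iii).}
Now (\ref{up}) gives $J(\hat\bbeta)\le\phi(1)+o_P(n)$. By (\ref{oracle}), $k\Lambda=o_P(n)$, so (\ref{vhat}) gives $\hat v\ge1-o_P(1)$. Put $d=\|\mu_{\hat\bbeta}-\mu_{\hat\btheta}\|_n$, $u=\min(d,1)$ and $\kappa=N/n$. Then $(\sqrt{\hat v}-d)^2\ge(1-u)^2-o_P(1)$, and Theorem \ref{reduction}(i) yields
\[
F_\kappa(u)\le\min F_\kappa+o_P(1).
\]
If $\sigma_0<\sigma_c$, then (\ref{F}) gives $F_\kappa(u)\ge F_\kappa(0)+\delta u$, so $u=o_P(1)$. If $\sigma_0>\sigma_c$, comparison with $F_\kappa(u_H)$ in (\ref{F}) gives $(1-u)^2\le(1-u_H)^2+o_P(1)$, so $u\ge u_H-o_P(1)$. \qed

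\section{Proofs on the Posterior}

Let $R(\bbeta)=\exp\{-\frac n2(\|\by-\mu_\bbeta\|_n^2-v_0)\}$ be the likelihood ratio, which has mean one. If $v_0\le4$ and $\|\mu_\bbeta-\mu^*\|_\infty\le2/n$, then $R(\bbeta)\ge e^{-5}$. Consequently, if $\pi(\|\mu_\bbeta-\mu^*\|_\infty\le2/n)\ge e^{-z}$, then on $\{v_0\le4\}$,
\begin{equation}\label{bayes}
\pi(B\mid D_n)\le e^{z+5}\int_BR\,d\pi\quad\text{for every measurable }B.
\end{equation}
In particular, $e^z\pi(B)\to0$ implies $\pi(B\mid D_n)\stackrel p\to0$. We also use the union bound
\begin{equation}\label{count}
\pi(\|\bgamma\|_0>k)\le(K\lambda)^k\le e^{-k\Lambda_0/2},\qquad k>0.
\end{equation}

\subsection{Proof of Theorem \ref{posterior}(i)}

Put $m=r\Lambda$ and $\btheta=\bbeta\circ\bgamma$, and define
\[
\mS=\{\|\bgamma\|_0\le25m/\Lambda_0,\ \ \|\btheta\|^2\le25m\sigma_1^2,\ \ \|\bbeta-\btheta\|^2\le nK\sigma_0^2\}.
\]
By (\ref{count}), the bound $P(\chi_k^2>z)\le2^{k/2}e^{-z/4}$, and $m=o(n)$, we have $\pi(\mS^c)\le3e^{-6m}$.

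The hypothesis on $N$ says that $p\sigma_0^2\sigma_1^{2H-2}(40m/H)^H\le3n(nK)^{-6}$. As $m\ge H$, it follows that $nK\sigma_0^2\le1$, and that $G(\|\bbeta\|^2)^2\le(40m\sigma_1^2/H)^{H-1}$ on $\mS$. By Lemma \ref{lip}(b),
\begin{equation}\label{close}
\|\mu_\bbeta-\mu_\btheta\|_\infty^2\le4H^3p\,(40m\sigma_1^2/H)^{H-1}nK\sigma_0^2\le12H^3n^2K(nK)^{-6}\le n^{-2}\quad\text{on }\mS.
\end{equation}

Consider the event that $\bgamma$ indicates the support of $\btheta^*$, that $|\beta_j-\theta_j^*|\le e^{-C\mE}$ on this support, and that $\|\bbeta-\btheta\|^2\le nK\sigma_0^2$. It is contained in $\mS$. For large $C$, Lemma \ref{lip}(b) and (\ref{close}) give $\|\mu_\bbeta-\mu^*\|_\infty\le2/n$ on it. Each slab coordinate meets its requirement with probability at least $e^{-2\Lambda}$. The event thus has prior probability at least $\frac14\lambda^re^{-2m}\ge e^{-4m}$. Hence (\ref{bayes}) holds with $z=4m$, and $\pi(\mS^c\mid D_n)\stackrel p\to0$.

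By (\ref{close}) and Lemma \ref{dev}, with probability tending to one, $R(\bbeta)\le\exp\{-2n\ell(\mu_\btheta)+4m\}$ throughout $\mS$. The posterior probability of $\mS\cap\{\ell(\mu_\btheta)>5m/n\}$ is then at most $e^{5-2m}\to0$. \qed

\subsection{Proof of Theorem \ref{posterior}(ii)}

The hypotheses imply $N\le n$ and $p\le n$. By (\ref{Ndef}), $\sigma_1/\sigma_0\le e^{\mE}$, so $\Lambda\le2\Lambda_0$. Moreover, $t=\sigma_0^{-1/(H-1)}$ satisfies
\begin{equation}\label{tcost}
Ht^2/\sigma_1^2\le HN^{H/(H-1)}\le HNn^{1/(H-1)}=o(r\Lambda).
\end{equation}

\noindent{\it Placing the truth in the spike.}
Take one unit in each hidden layer. The first has input weights $\sigma_0/\sqrt s$ and bias $\sigma_0$. The second has incoming weight $-t$ and bias $2t\sigma_0$. Any later hidden unit has incoming weight $t$ and bias zero. The output has incoming weight $-t$ and bias $1$. Since $g(z)=1-(2-(z+1)_+)_+$, this chain computes $\mu_1^*$.

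Let $B_0$ be the event that all of the following hold:
\begin{itemize}
\item $\bgamma$ consists exactly of the $H-1$ links and $H$ biases of the chain, and these parameters are within $e^{-C\mE}$ of the values above;
\item the $s$ input weights of the first unit are within $\sigma_0n^{-3}$ of $\sigma_0/\sqrt s$;
\item the vector of all remaining parameters has norm at most $\eta=\sigma_0\sqrt{2K}$.
\end{itemize}
Each input weight meets its requirement with probability at least $n^{-4}$, and the last requirement has probability at least $1/2$. By (\ref{tcost}), $H=o(r)$ and $\log n\le\Lambda/H$,
\[
-\log\pi(B_0)\le CH\Lambda+Ht^2/\sigma_1^2+4s\log n=o(r\Lambda).
\]

\noindent{\it Accuracy on $B_0$.}
Let $\bbeta^0$ be $\bbeta$ with the remaining parameters set to zero. The perturbation of the input weights changes the output by at most $sn^{-3}$. For large $C$, Lemma \ref{lip}(b) then gives $\|\mu_{\bbeta^0}-\mu^*\|_\infty\le1/n$. Also, under $\bbeta^0$, all hidden values are at most $3$, and the links are bounded by some $t'\ge1$ with $(t')^{H-1}\le2/\sigma_0$.

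Let $\Delta_h$ be the absolute difference between the values of the chain unit in layer $h$ under $\bbeta$ and $\bbeta^0$. Let $O_h$ be the norm of the values of the other units in that layer under $\bbeta$. Then $\Delta_1=0$, $O_1\le\eta(\sqrt p+1)$, and
\[
O_{h+1}\le\eta(4+\Delta_h+O_h),\qquad\Delta_{h+1}\le t'\Delta_h+\eta O_h .
\]
Since $\sigma_0\le(nK)^{-3}$, induction gives $O_h\le\eta(\sqrt p+6)\le1$ and
\[
\Delta_h\le2H\sigma_0^{-1}\eta^2(\sqrt p+6)=4HK(\sqrt p+6)\sigma_0\le1/n .
\]
Thus $\|\mu_\bbeta-\mu^*\|_\infty\le2/n$ on $B_0$, and (\ref{bayes}) holds with $z=o(r\Lambda)$.

\medskip\noindent{\it Failure of pruning.}
For fixed $\alpha>0$, (\ref{count}) gives $\pi(\|\bgamma\|_0>\alpha s)\le e^{-\alpha s\Lambda/4}$. The posterior probability of this event therefore tends to zero. Since $\bgamma$ selects at most $\|\bgamma\|_0$ variables, $s^{-1}\sum_jq_j\stackrel p\to0$. Taking $\alpha=1/2$ and applying Lemma \ref{omit} gives the lower bound on $\ell(\mu_{\bbeta\circ\bgamma})$.

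\medskip\noindent{\it Consistency.}
Let $W=n^{-1}\sum_i\exp\{-[y_i-\mu^*(\bx_i)]^2/6\}$. When the regression function is $f$, a Gaussian integral gives $EW=\frac{\sqrt3}2\{1-\ell(f)\}$. Put $\epsilon=\sqrt{r\Lambda/n}$ and $Q=\{W\ge\frac{\sqrt3}2(1-\epsilon/2)\}$. By Hoeffding's inequality, $Q^c$ has probability at most $e^{-3r\Lambda/8}$ under $\mu^*$. The same bound holds for the probability of $Q$ under any $f$ with $\ell(f)>\epsilon$. By (\ref{bayes}) and Fubini's theorem,
\[
E\big[\pi\{\ell(\mu_\bbeta)>\epsilon\mid D_n\}\,1_{Q\cap\{v_0\le4\}}\big]\le e^{z+5-3r\Lambda/8}\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{laplace}}

Since $HN=o(n)$, A.5 holds with $\delta=1/2$, and $n_*=N$. The choice of $\omega$ gives
\[
\omega\to0,\qquad N\omega^2=o(r\Lambda),\qquad r\Lambda/n=o(\omega^2).
\]
The derivation of (\ref{size}) applies to any $\omega^2\le\delta/8$, so $\|\hat\btheta\|_0=o_P(s)$. By Theorem \ref{posterior}(i) and Lemma \ref{omit}, with posterior probability tending to one, $\bgamma$ omits at most a fraction $Cr\Lambda/(n\omega^2)=o(1)$ of the relevant variables. The posterior mean of the omitted fraction is $1-s^{-1}\sum_{j\le s}q_j$. \qed

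\section{Proof on General Designs}

We prove Theorem \ref{empty} by constructing a network that interpolates the data and has
\begin{equation}\label{cheap}
J\le(H-1)\Lambda+8(H-2)+2M^2+1<H\Lambda-H-1 .
\end{equation}
This suffices. Indeed, $\rho\ge-e^{-\Lambda}\ge-1/K$ everywhere, and $\rho(t)\ge\Lambda-\log2$ for $|t|>T$. A network with at least $H$ entries above the threshold therefore has $J\ge H\Lambda-H-1$. So $\hat\btheta$ has fewer than $H$ connections, and contains no path from an input to the output.

\medskip\noindent{\it Case (a).}
Use a chain with $H-2$ inner links equal to $4\sigma_1$, output weight $2M$, and no biases. The last hidden unit needs the pre-activation ${\rm artanh}\{y_i/(2M)\}\in[-1,1]$. Each step backward divides the absolute value of the required pre-activation by at least $2\sigma_1$. The first unit thus needs values $z_i$ with $|z_i|\le(2\sigma_1)^{2-H}$. These are produced by $\bw=X^\top(XX^\top)^{-1}\bz$, which has $\|\bw\|^2\le\|\bz\|^2/\kappa_0\le\sigma_0^2$. Charging $\bw$ to the spike and the $H-1$ links to the slab gives (\ref{cheap}).

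\medskip\noindent{\it Case (b).}
Let $\xi_1<\dots<\xi_n$ be the ordered first coordinates. Linear interpolation gives
\[
y_i+M=a_0+\sum_{k=1}^{n-1}a_k(x_{i1}-\xi_k)_+,\qquad|a_k|\le4M/\Delta\quad(0\le k<n).
\]
Put $\alpha_1=\sigma_0/\sqrt{2n}$ and $\alpha_2=\sigma_0\Delta/(4M\sqrt n)$. Let the first layer compute $\alpha_1(x_1-\xi_k)_+$ for $k<n$. Give one unit of the second layer the weights $\alpha_2a_k$ and the bias $\alpha_1\alpha_2a_0$. The parameters of each of these two layers have squared norm at most $\sigma_0^2$, and the unit takes the values $\alpha_1\alpha_2(y_i+M)\ge0$. Join it to the output by $H-2$ links equal to $(\alpha_1\alpha_2)^{-1/(H-2)}\le4\sigma_1$, and set the output bias to $-M$. Charging these last $H-1$ parameters to the slab and all others to the spike gives (\ref{cheap}). \qed

\section{Auxiliary Facts on Sparse DNNs}

\begin{lemma}\label{lip}
Let $G(S)=\{1+S/(H-1)\}^{(H-1)/2}$. Suppose $\|\bbeta\|^2\le S$, $\|\bbeta'\|^2\le S$ and $\bx\in[-1,1]^p$.
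\begin{itemize}
\item[(a)] If the networks differ only in $\bw^1$, by a matrix $\Xi$, then $|\mu_\bbeta(\bx)-\mu_{\bbeta'}(\bx)|\le G(S)\|\Xi\bx\|$.
\item[(b)] If at most $k$ inputs carry a nonzero weight in either network, then
\[
|\mu_\bbeta(\bx)-\mu_{\bbeta'}(\bx)|\le\sqrt H(\sqrt k+H)\,G(S)\,\|\bbeta-\bbeta'\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_j$, with $j\le H-1$, be the norms of distinct blocks among the $\bw^h$ and $\bb^h$. Padding with zeros and comparing arithmetic and geometric means, we get $\prod a_i^2\le\prod(1+a_i^2)\le G(S)^2$. Since $\psi$ is $1$-Lipschitz, (a) follows.

For (b), set the unused inputs to zero, so that $\|\bx\|\le\sqrt k$. As $\psi(0)=0$, the input $\bz$ to layer $h$ satisfies
\[
\|\bz\|\le\sqrt k\prod_{l<h}\|\bw^l\|+\sum_{j<h}\|\bb^j\|\prod_{j<l<h}\|\bw^l\| .
\]
A change of norm $\Delta$ in the parameters of layer $h$ alone changes the output by at most
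\[
\Delta(\|\bz\|+1)\prod_{l>h}\|\bw^l\|\le\Delta(\sqrt k+H)G(S).
\]
Divide the segment from $\bbeta$ to $\bbeta'$ into $m$ equal pieces, and within each piece change one layer at a time. All intermediate parameters have norm at most $\sqrt S+\|\bbeta-\bbeta'\|/m$. Sum the changes, apply the Cauchy--Schwarz inequality over the layers, and let $m\to\infty$.
\end{proof}

\begin{lemma}\label{dev}
Under A.1 and A.2, with probability tending to one,
\[
\|\by-f\|_n^2\ge v_0+4\ell(\mu_\btheta)-\frac{(\|\btheta\|_0+1)\Lambda_0}{4n}
\]
for all $\btheta$ with $\|\btheta\|^2\le3n\sigma_1^2$ and all $f$ with $\|f-\mu_\btheta\|_\infty\le1/n$.
\end{lemma}

\begin{proof}
For a fixed function $f_0$, a Gaussian integral gives
\[
E\exp\big\{-\tfrac n4(\|\by-f_0\|_n^2-v_0)\big\}=\{1-\ell(f_0)\}^n\le e^{-n\ell(f_0)}.
\]
By Markov's inequality, $\|\by-f_0\|_n^2\ge v_0+4\ell(f_0)-4z/n$ except with probability $e^{-z}$.

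Round the entries of $\btheta$ toward zero on a grid of mesh $e^{-C\mE}$. By Lemma \ref{lip}(b), the resulting function $f_0$ is uniformly within $1/n$ of $\mu_\btheta$. There are at most $e^{C'k\mE}$ rounded vectors with $k$ nonzero entries, for an absolute constant $C'$. Take a union bound over these vectors and over $k\ge0$, with $z=(C'+1)(k+1)\mE$. The failure probability is at most $\sum_ke^{-(k+1)\mE}\to0$.

We may also assume $v_0\le2$. If $\|\by-f\|_n>3$, the claim is trivial. Otherwise $\|\by-f_0\|_n^2\le\|\by-f\|_n^2+C/n$, and $|\ell(f_0)-\ell(\mu_\btheta)|\le1/n$. The total error term is at most $C(\|\btheta\|_0+1)\mE/n$, and $C\mE\le\Lambda_0/4$ for large $A$.
\end{proof}

\begin{lemma}\label{omit}
The function $\mu^*=\mu_\omega^*$ in (\ref{hard}) belongs to $\mF(r,0)$ and satisfies $|\mu^*|\le\omega$. If $f$ does not depend on $k$ of the variables $x_1,\dots,x_s$, then $\ell(f)\ge c\omega^2k/s$.
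\end{lemma}

\begin{proof}
For ReLU, the identity $g(z)=1-(2-(z+1)_+)_+$ gives a chain with $s+H+2$ connections, each at most $2$ in absolute value. For tanh, the definition gives a chain with $s+H-1$ connections, each at most $\sqrt H$. Hence $\mu^*\in\mF(r,0)$.

In both cases $g$ is nondecreasing, $|g|\le1$, and $g'\ge1/5$ on $[-3/4,3/4]$. This is clear for ReLU. For tanh, iterating the inequality $\coth^2x\ge x^{-2}+2/3$ gives $g^2\le3H/\{8(H-1)\}<1$. All iterates are at most $|z|/\sqrt H$ in absolute value, so $g'(z)\ge\frac12(1-z^2/H)^{H-1}\ge\frac12(1-z^2)$ for $|z|\le1$.

Let $k\ge1$. Write $s^{-1/2}\sum_{j\le s}x_j=U+V$, where $V$ collects the $k$ omitted variables, and put $\tau^2=EV^2=k/(3s)$. Since $EV^4\le3\tau^4$, the Paley--Zygmund inequality and symmetry give $P(V\ge\tau/2)\ge3/32$. Chebyshev's inequality gives $P(|U|\le3/4)\ge11/27$.

Obtain $\bx'$ and $V'$ by resampling the omitted variables independently. With probability at least $(11/27)(3/32)^2$, we have $|U|\le3/4$, $V\ge\tau/2$ and $V'\le-\tau/2$. The interval $[U+V',U+V]$ then meets $[-3/4,3/4]$ in a length of at least $\tau/2$, so $\mu^*(\bx)-\mu^*(\bx')\ge\omega\tau/10$. Since $f(\bx)=f(\bx')$, the function $f$ errs by at least $\omega\tau/20$ at one of the two points. Both points are uniformly distributed, and hence $\ell(f)\ge c\omega^2\tau^2$.
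\end{proof}

\end{document}
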